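# The Exact Uplink Cost of Federated LQR in $T$ Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many scalars each agent of a heterogeneous fleet must send, over a noisy, lossy, power-limited uplink, to learn a common LQR gain to accuracy $\varepsilon$ with every iterate stabilizing. With $n_x$ states, $n_u\ge2$ inputs, $T$ rounds, and uplinks of capacity $C$, the answer as $\varepsilon\to0$ is
$$\Big(n_un_x+\frac{n_x^2}{T}+o(1)\Big)\frac{\log(1/\varepsilon)}{2C}.$$
One round thus costs as much as sending the model, and many rounds cost as much as sending the gain. The formula holds for every fleet of at least two agents, every confidence level, and arbitrarily small positive heterogeneity. The lower bound covers all randomized interactive protocols. It rests on a geometric round-elimination argument that preserves the leading constant. The same argument gives the exact trade-off between rounds and bits for distributed least squares. For single-input systems we determine the cost within a factor of two.

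## I. Introduction

In federated LQR, agents with similar dynamics learn one state-feedback gain through a server [2]. Rostami, Talebi, and Kia [1] study this problem when the uplink drops packets and adds noise. They compare three scalar encodings of the policy gradient and give a sufficient number of transmissions per round. That number is proportional to the policy dimension $d=n_un_x$, inversely proportional to the fleet size $M$, and at least of order $1/\varepsilon$ for a certified gap $\varepsilon$. They leave power-constrained uplinks open. Their analysis also does not say what is *necessary*.

This article gives necessary and sufficient conditions, organized around three questions. *(RQ1) What is the least number of transmissions over all encodings? (RQ2) Can policy-space messages avoid the cost of sending the models? (RQ3) Does a larger fleet reduce the load on each agent?*

*Related Work:* Policy gradient converges globally for one system [3], and also for the average cost of sufficiently similar systems [4]. For a single worker on a noiseless rate-limited link, differential quantization is asymptotically optimal within a class of gradient methods [5]. Rate-limited learning for a single LQR plant is studied in [6], [7].

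In distributed optimization, lower bounds of order $d\log(1/\varepsilon)$ bits per machine go back to [8], [9]. Arjevani and Shamir [10] show that one-round protocols for quadratics need $\Omega(d^2)$ bits, and they ask for multi-round lower bounds without structural assumptions on the algorithm. Bounds for regression that are sharp up to logarithmic factors appear in [11], [12]. To our knowledge, the dependence of the high-accuracy cost on the number of rounds has not been determined, for LQR or for quadratics.

Our algorithm is a form of iterative refinement, close to $p$-adic lifting [13], gradient-corrected local models [14], and the rounded Richardson iteration of [12]. The main new work is the converse. Its antecedents are Abelson's use of mixed derivatives for smooth protocols [15] and round-by-round lower bounds for pointer chasing [16]. One step is a quantitative analogue of Flanders' lemma on matrix spaces of bounded rank [17]. Another uses the leverage-score symmetry argument of [18].

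*Contributions:*

- We prove that every accurate $T$-round protocol reveals a definite amount of information about the agents' models, even over ideal links (Theorem 1).
- We obtain the exact uplink cost of multi-input federated LQR, uniformly in $T$ and with a strong converse (Theorem 2).
- We obtain the corresponding exact law for distributed least squares (Corollary 1). In the high-accuracy regime, this is a lower bound of the kind requested in [10].

*Outline:* Section II states the problem, and Section III gives the algorithm. Section IV presents the converse and the main theorem. Section V concludes. The proofs are in the appendix.

*Notation:* $[M]:=\{1,\dots,M\}$. The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_2$ is spectral, and $\mathbb B$ is the closed unit ball of $\mathbb R^d$. Gains are identified with vectors in $\mathbb R^d$, and $\nabla$ acts on the gain. The Jacobian of a map $f$ is $f'$. Logarithms are natural.

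## II. Problem Formulation and Objective

There are $M\ge2$ agents with dynamics
$$x^{(n)}_{k+1}=A^{(n)}x^{(n)}_k+B^{(n)}u^{(n)}_k,\qquad n\in[M].$$
The model of agent $n$ is $\theta_n:=(A^{(n)},B^{(n)})\in\mathbb R^D$, where $D:=d+n_x^2$. The fleet is $\vartheta:=(\theta_1,\dots,\theta_M)$. The cost weights $Q,R\succ0$, the initial-state second moment $\Sigma_0\succ0$, and an initial gain $K_0$ are known to all.

For a model $\theta=(A,B)$ and a gain $K$, put $F:=A-BK$. If $F$ is Schur stable, the LQR cost is
$$J(K;\theta)=\operatorname{tr}\big((Q+K^\top RK)\Sigma\big),\qquad \Sigma=\Sigma_0+F\Sigma F^\top. \tag{1}$$
Otherwise it is infinite. The fleet cost and the optimality gap are
$$J_{\rm avg}(K;\vartheta):=\frac1M\sum_{n}J(K;\theta_n),\qquad \mathcal G(K):=J_{\rm avg}(K;\vartheta)-\inf_{K'}J_{\rm avg}(K';\vartheta).$$

**Definition 1** (Regular fleet). A fleet is *regular* if $K_0$ stabilizes every agent and $J_{\rm avg}$ has a unique minimizer $K^\star(\vartheta)$, at which its Hessian is positive definite.

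**Lemma 1** (Similar fleets are regular). *The regular fleets form an open set that contains every fleet of identical agents stabilized by $K_0$. On this set, $K^\star$ is analytic and semialgebraic. For each compact subset there are $c_0,\varepsilon_0>0$ such that $\mathcal G(K)\le\varepsilon\le\varepsilon_0$ implies $\|K-K^\star\|\le c_0\sqrt\varepsilon$.*

**Assumption 1** (Fleet class). The fleet lies in a known compact set $\mathcal C$ of regular fleets. The interior of $\mathcal C$ contains a fleet of identical agents.

By Lemma 1, this covers the similarity class of [1],
$$\|A^{(n)}-A\|_2\le\epsilon_1,\qquad\|B^{(n)}-B\|_2\le\epsilon_2,$$
for all sufficiently small $\epsilon_1,\epsilon_2>0$. The nominal pair $(A,B)$ may be known, or it may range over a compact set of systems stabilized by $K_0$.

**Assumption 2** (Uplink). Each transmitted scalar $m$ is lost with probability $p_{\rm drop}<1$, and the server sees which scalars are lost. Otherwise it arrives as $m+w$, with $w\sim\mathcal N(0,\sigma_{\rm ch}^2)$ and $\sigma_{\rm ch}>0$. All losses and noises are independent. An agent that sends $N$ scalars in total must satisfy $\sum_{j=1}^N m_j^2\le NP_{\rm tx}$.

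This is the Gaussian case of the channel in [1], with a power limit $P_{\rm tx}>0$ added. Without that limit, rescaling the messages would make the noise negligible. The capacity per scalar is
$$C:=\frac{1-p_{\rm drop}}2\log\Big(1+\frac{P_{\rm tx}}{\sigma_{\rm ch}^2}\Big). \tag{2}$$

**Definition 2** (Protocol). A $(T,N)$-*protocol* fixes nonnegative integers $N_1+\dots+N_T=N$. In round $t$, all agents send $N_t$ scalars simultaneously, and the server receives $Y_{t,n}$ from agent $n$. The history $\Pi_t$ consists of a shared random seed $\Pi_0$ and all outputs up to round $t$.

The scalars of agent $n$ in round $t$ are arbitrary measurable functions of $\theta_n$, its independent private randomness, and $\Pi_{t-1}$. The gain $K_t$ is a function of $\Pi_t$.

The downlink is therefore reliable and unlimited. Rollouts are randomized functions of $\theta_n$, so Definition 2 includes local updates, compression with memory, and all the encodings of [1], provided they respect the power limit.

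**Remark 1** (Local information). Giving each agent its own model strengthens the converse. It is also implementable. The dynamics are noise-free, so $n_x+n_u$ transitions from linearly independent pairs $(x,u)$ determine $\theta_n$. Rollouts under small isotropic perturbations of $K_0$ supply such pairs after finitely many trials almost surely, since $(x_0,u_0)$ then has a positive definite second moment.

Fix $\delta\in(0,1)$. A protocol is $\varepsilon$-*successful* if, for every fleet in $\mathcal C$, with probability at least $1-\delta$:

1. all of $K_1,\dots,K_T$ stabilize all agents, and
2. $\mathcal G(K_T)\le\varepsilon$.

Our objective is to determine $N^\star(\varepsilon,T)$, the least $N$ for which an $\varepsilon$-successful $(T,N)$-protocol exists.

## III. Coarse Models and Gradient Refinement

Each agent first sends a coarse model. The server uses it both as a preconditioner and as a predictor of that agent's gradients. Later messages contain only the part of the gradient that the server cannot predict. Let $\lfloor\cdot\rceil_a$ round each entry to a nearest multiple of $a$.

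> **Algorithm 1.** Input: the horizon $T$ and a resolution $\alpha\in(0,1)$.
>
> **Round 1.** Agent $n$ sends $\hat\theta_n:=\lfloor\theta_n\rceil_\alpha$. The server sets $K_1:=K^\star(\hat\vartheta)$ and $\hat H:=\nabla^2J_{\rm avg}(K_1;\hat\vartheta)$. Both sides set $\xi_{1,n}:=0$.
>
> **Rounds $t=2,\dots,T$.**
>
> 1. The server broadcasts $K_{t-1}$.
> 2. With $e_n(K):=\nabla J(K;\theta_n)-\nabla J(K;\hat\theta_n)$, agent $n$ sends $z_{t,n}:=\lfloor e_n(K_{t-1})-\xi_{t-1,n}\rceil_{\alpha^t}$.
> 3. Both sides set $\xi_{t,n}:=\xi_{t-1,n}+z_{t,n}$.
> 4. The server sets $K_t:=K_{t-1}-\hat H^{-1}\big[\nabla J_{\rm avg}(K_{t-1};\hat\vartheta)+\frac1M\sum_n\xi_{t,n}\big]$.
>
> Every message is sent with a channel code.

**Proposition 1** (Achievability). *Fix $T$. There is a constant $c$ such that the following hold for all small $\alpha$ and all fleets in $\mathcal C$, provided the messages are decoded correctly.*

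*(a) Every $K_t$, $t\in[T]$, stabilizes all agents, and $\|K_t-K^\star\|\le c\,\alpha^t$.*

*(b) The first message of an agent lies in a fixed set of size at most $c\,\alpha^{-D}$. Each later message lies in a fixed set of size at most $c\,\alpha^{-d}$.*

*Consequently, $N^\star(\varepsilon,T)\le(d+n_x^2/T+o(1))\log(1/\varepsilon)/(2C)$ as $\varepsilon\to0$.*

## IV. Converse Analysis and the Exact Cost

### A. Properties of the Costs

At a regular fleet, let $H:=\sum_n\nabla^2J(K^\star;\theta_n)$. For $n\in\{1,2\}$ and $v\in\mathbb R^D$, define
$$Z_n:=\frac{\partial K^\star}{\partial\theta_n}=-H^{-1}\partial_\theta\nabla J(K^\star;\theta_n),\qquad X_n[v]:=-H^{-1}\partial_\theta\nabla^2J(K^\star;\theta_n)[v]. \tag{3}$$
Here $\partial_\theta$ is taken at a fixed gain. A model perturbation $v\in\ker Z_n$ does not move the optimum to first order. It can still change how the optimum responds to the other agent, and $X_n[v]$ measures that change.

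**Definition 3** (Coupling). A regular fleet is $r$-*coupled* if $Z_1$ and $Z_2$ are onto and the bilinear form
$$\beta(v,u):=\operatorname{tr}\big(X_1[v]X_2[u]\big),\qquad v\in\ker Z_1,\ u\in\ker Z_2,$$
has rank at least $r$.

**Lemma 2** (LQR fleets are fully coupled). *For all $Q,R,\Sigma_0\succ0$, every neighborhood of a fleet of identical agents stabilized by $K_0$ contains an $r_\star$-coupled fleet, where*
$$r_\star:=\min\Big\{n_x^2,\frac{d(d+1)}2\Big\}=\begin{cases}n_x^2,&n_u\ge2,\\ n_x(n_x+1)/2,&n_u=1.\end{cases}$$

### B. What the Uplink Must Reveal

The next result concerns interaction only. It holds for arbitrary independent uplinks, including noiseless ones of infinite capacity.

**Theorem 1** (Model disclosure). *Let $\vartheta^\circ$ be $r$-coupled. Let $\Theta_1,\Theta_2$ be sufficiently small open cubes centered at $\theta_1^\circ,\theta_2^\circ$. Draw $\theta_1,\theta_2$ independently and uniformly from them, and keep the other models fixed. For every $\gamma\in(0,1)$ there are $c,\varepsilon_0>0$ with the following property.*

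*Let $T\ge1$ and $\varepsilon\le\varepsilon_0$. Suppose a $T$-round protocol achieves $\mathcal G(K_T)\le\varepsilon$ with probability at least $1-\delta$. Then $\Pi_T$ and independent auxiliary randomness determine probability densities $q_1,q_2$, relative to the uniform laws on $\Theta_1,\Theta_2$, such that*
$$q_1(\theta_1)\,q_2(\theta_2)\ \ge\ c\,T^{-4D}\,\varepsilon^{-(d+r/T)} \tag{4}$$
*with probability at least $1-\delta-\gamma$.*

The proof assigns to each agent and round an ellipsoid $\mathcal E^n_t\subset\mathbb R^d$. It describes how far the undisclosed part of $\theta_n$ can still move $K^\star$. These ellipsoids start with constant size and end with size $O(\sqrt\varepsilon)$.

An agent must choose its message before seeing the other agent's message of the same round. We show that, as a result, undisclosed directions $v\in\ker Z_1$ and $u\in\ker Z_2$ satisfy
$$X_1[v]\,\mathcal E^2_{t-1}\subseteq\mathcal E^1_t,\qquad X_2[u]\,\mathcal E^1_{t-1}\subseteq\mathcal E^2_t.$$
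Hence $(X_1[v]X_2[u])^T=O(\varepsilon)$, and so $\beta(v,u)=O(\varepsilon^{1/T})$, whatever the shapes of the intermediate ellipsoids. This gives the exponent $r/T$. The accuracy of $K_T$ gives the exponent $d$.

### C. The Exact Uplink Cost

The channel limits how concentrated such densities can be.

**Lemma 3** (Channel bound). *Under Assumption 2 and the prior of Theorem 1, for every $\gamma\in(0,1)$ there is a constant $k$ with the following property. For every $(T,N)$-protocol with $N\ge1$, and every density $q_n$ determined by $\Pi_T$ and independent randomness,*
$$\mathbb P\big(\log q_n(\theta_n)>N(C+\gamma)+k\sqrt N\big)\le\gamma.$$

**Theorem 2** (Exact uplink cost). *Let Assumptions 1 and 2 hold, and fix $M\ge2$ and $\delta\in(0,1)$. As $\varepsilon\to0$, uniformly in $T\ge1$,*
$$d+\frac{r_\star}{T}-o(1)\ \le\ \frac{2C\,N^\star(\varepsilon,T)}{\log(1/\varepsilon)}\ \le\ d+\frac{n_x^2}{T}+o(1). \tag{5}$$
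*In particular, if $n_u\ge2$ or $n_x=1$, then*
$$N^\star(\varepsilon,T)=\Big(n_un_x+\frac{n_x^2}{T}+o(1)\Big)\frac{\log(1/\varepsilon)}{(1-p_{\rm drop})\log(1+P_{\rm tx}/\sigma_{\rm ch}^2)}. \tag{6}$$

**Corollary 1** (Distributed least squares). *Replace (1) by $J(x;\theta_n)=\frac12x^\top H_nx-b_n^\top x$, where $x\in\mathbb R^d$, $\theta_n=(H_n,b_n)$, and $H_n\succ0$. Drop the stability requirement, and let $\mathcal C$ be any compact set of such fleets with nonempty interior. Then, uniformly in $T$,*
$$N^\star(\varepsilon,T)=\Big(d+\frac{d(d+1)}{2T}+o(1)\Big)\frac{\log(1/\varepsilon)}{2C}.$$
*This formula and Theorem 2 also hold, with $C=\log2$, when each transmission is one noiseless bit.*

### D. Discussion of the Guarantees

*Scope.* The lower bound does not use the stability of the intermediate gains. It holds for every split of $N$ across rounds, including the equal split of [1], and for every class that contains $\mathcal C$. The result is a high-accuracy law: the $o(1)$ term may depend on $\mathcal C$, $M$, $\delta$, and the problem and channel data. For $n_u=1<n_x$, the two sides of (5) differ by a factor of less than two, and we do not determine the constant.

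*Answers to the research questions.*

*RQ1.* The least number of transmissions is (6), and Algorithm 1 attains it at every noise level and dropout probability. To leading order, the channel matters only through its capacity. Neither the confidence level nor the stability of the iterates changes the leading term.

*RQ2.* Policy-space messages avoid the cost of the models only through interaction, and the excess falls exactly as $1/T$. For $n_u\ge2$, coming within a factor $1+\eta$ of the many-round cost takes $\lceil n_x/(\eta n_u)\rceil$ rounds, however small $\varepsilon$ is. For the dimensions of the vehicles in [1], $n_x=18$ and $n_u=6$, the coefficient in (6) is:

| Rounds $T$ | 1 | 2 | 3 | 12 | $\to\infty$ |
|---|---|---|---|---|---|
| $n_un_x+n_x^2/T$ | 432 | 270 | 216 | 135 | 108 |

*RQ3.* At high accuracy, a larger fleet does not reduce the load. If the agents were known to be identical, each could compute the same rounded optimal gain and send a share $1/M$ of it. This would give the coefficient $d/M$ in a single round. By (5), any positive heterogeneity raises the coefficient to at least $d+r_\star/T$.

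## V. Conclusion

We determined the high-accuracy uplink cost of multi-input federated LQR for every number of rounds. It equals the cost of describing the gain plus a fraction $1/T$ of the cost of describing the rest of the model. The converse applies to arbitrary protocols and also settles distributed least squares. Open questions include the exact single-input constant, the exact cost under equal per-round budgets, and shared uplinks that add the agents' signals.

## References

[1] M. Rostami, S. Talebi, and S. S. Kia, "Resilient federated LQR over noisy and lossy uplinks via scalar communication," arXiv:2611.23913, 2026.

[2] H. Wang, L. F. Toso, A. Mitra, and J. Anderson, "Model-free learning with heterogeneous dynamical systems: A federated LQR approach," arXiv:2308.11743, 2023.

[3] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

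[4] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[5] C.-Y. Lin, V. Kostina, and B. Hassibi, "Differentially quantized gradient methods," arXiv:2002.02508, 2020.

[6] L. Ye, A. Mitra, and V. Gupta, "Model-free learning for the linear quadratic regulator over rate-limited channels," arXiv:2401.01258, 2024.

[7] B. Han, V. Kostina, and B. Hassibi, "Quantized online LQR," arXiv:2604.11930, 2026.

[8] J. N. Tsitsiklis and Z.-Q. Luo, "Communication complexity of convex optimization," *J. Complexity*, 1987.

[9] D. Alistarh and J. H. Korhonen, "Towards tight communication lower bounds for distributed optimisation," arXiv:2010.08222, 2020.

[10] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," arXiv:1506.01900, 2015.

[11] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," *SODA*, 2020.

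[12] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," *STOC*, 2024.

[13] J. D. Dixon, "Exact solution of linear equations using $p$-adic expansions," *Numer. Math.*, 1982.

[14] O. Shamir, N. Srebro, and T. Zhang, "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*, 2014.

[15] H. Abelson, "Lower bounds on information transfer in distributed computations," *J. ACM*, 1980.

[16] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, 1962.

[18] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[19] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

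[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[21] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[22] M. Simchowitz and D. J. Foster, "Naive exploration is optimal for online LQR," *ICML*, 2020.

[23] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

## Appendix

### A. Standard Tools

**(F1)** Sets and maps defined from semialgebraic data by first-order formulas are semialgebraic. This includes derivatives, unique minimizers, and positive definite square roots. For a semialgebraic set $\mathcal A\subseteq\mathbb R^a\times\mathbb R^b$, the number of connected components of $\{y:(x,y)\in\mathcal A\}$ is bounded uniformly in $x$ [19, Chs. 2–3].

**(F2)** If $\Omega\subseteq\mathbb R^D$ is open and $h:\Omega\to\mathbb R^D$ is $C^1$, then $\int_\Omega|\det h'|=\int\#h^{-1}(y)\,dy$ [20, Ch. 3].

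**(F3)** For each $C'<C$, the channel of Assumption 2 has codes of length $N$ with at least $e^{NC'}$ codewords, each of energy at most $NP_{\rm tx}$, whose maximal error probability tends to zero as $N\to\infty$ [21, Ch. 7].

### B. Proof of Lemma 1

Let $P$ solve $P=Q+K^\top RK+F^\top PF$. For a single system, the optimal gain is unique, and
$$\nabla J=2(RK-B^\top PF)\Sigma \tag{7}$$
[3]. The Hessian at the optimum is the form $\Delta\mapsto2\operatorname{tr}(\Delta^\top(R+B^\top PB)\Delta\Sigma)$, which is positive definite. Thus fleets of identical agents stabilized by $K_0$ are regular.

Suppose that $\theta^i\to\theta$ and that $J(K^i;\theta^i)$ is bounded. By (1), both $K^i$ and $\Sigma^i$ are bounded. Every subsequential limit $(K,\Sigma)$ solves the Lyapunov equation in (1) with $\Sigma\succeq0$. Since $\Sigma_0\succ0$, the gain $K$ stabilizes $\theta$, and the costs converge along that subsequence. In particular, $J_{\rm avg}$ attains its infimum whenever it is finite.

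Now let $\vartheta$ be regular, let $\vartheta^i\to\vartheta$, and let the gap of $K^i$ for $\vartheta^i$ tend to zero. Comparison with the gain $K^\star(\vartheta)$ shows that every limit point of $K^i$ minimizes $J_{\rm avg}(\cdot;\vartheta)$. Hence $K^i\to K^\star(\vartheta)$.

On a small ball around $K^\star(\vartheta)$, the costs of all nearby fleets are uniformly strongly convex. By the preceding paragraph, all gains of sufficiently small gap for sufficiently near fleets lie in this ball. These fleets are therefore regular, their minimizer is their only stationary point in the ball, and the distance bound holds locally. A finite cover extends the bound to compact sets. Analyticity follows from the implicit function theorem. Since $J$ is rational where it is finite, (F1) shows that $K^\star$ is semialgebraic. ∎

### C. Proof of Proposition 1

All $O(\cdot)$ bounds are uniform over $\mathcal C$. By compactness, there is $\rho>0$ with the following property. For each $\vartheta\in\mathcal C$, all fleets within $\rho$ of $\vartheta$ are regular and are stabilized by all gains within $\rho$ of $K^\star(\vartheta)$. On these sets, the derivative of $K^\star$ and the derivatives of $J$ up to order three are uniformly bounded.

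Put $H_\star:=\nabla^2J_{\rm avg}(K^\star;\vartheta)$. Then
$$K_1-K^\star=O(\alpha),\qquad\hat H-H_\star=O(\alpha),\qquad\hat H^{-1}=O(1).$$
Both $e_n$ and its Jacobian are $O(\alpha)$ on the $\rho$-ball around $K^\star$.

For $t\ge2$, rounding gives $\xi_{t,n}=e_n(K_{t-1})+O(\alpha^t)$. The bracket in step 4 therefore equals $\nabla J_{\rm avg}(K_{t-1};\vartheta)+O(\alpha^t)$. If $K_{t-1}-K^\star=O(\alpha^{t-1})$, then
$$K_t-K^\star=(I-\hat H^{-1}H_\star)(K_{t-1}-K^\star)+O(\alpha^{2t-2})+O(\alpha^t)=O(\alpha^t).$$
This proves (a).

The first message is a point of $\alpha\mathbb Z^D$ in a bounded set. Next, $z_{2,n}=O(\alpha)$, and for $t\ge3$,
$$z_{t,n}=e_n(K_{t-1})-e_n(K_{t-2})+O(\alpha^{t-1})=O(\alpha^{t-1}).$$
Since $z_{t,n}\in\alpha^t\mathbb Z^d$, this proves (b).

Finally, $\mathcal G(K_T)=O(\alpha^{2T})$, so we take $\alpha$ to be a small constant times $\varepsilon^{1/(2T)}$. The logarithms of the bounds in (b) then sum to
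$$\big(D+(T-1)d\big)\log\frac1\alpha+O(1)=\frac12\Big(d+\frac{n_x^2}T\Big)\log\frac1\varepsilon+O(1).$$
Apply (F3) to each of the $MT$ messages, with $C'$ arbitrarily close to $C$. The probability of any decoding error tends to zero. After an error, the protocol may continue arbitrarily. ∎

### D. Proof of Lemma 2

*Step 1 (generic rank).* Consider the derivative of
$$\theta\mapsto\big(\nabla J(K;\theta),\nabla^2J(K;\theta)\big). \tag{8}$$
By counting dimensions, its rank is at most $d+r_\star$. We exhibit a stabilizing pair $(K,\theta)$ at which equality holds. The minors are rational functions, so equality then holds on a dense set of stabilizing pairs.

Change state and input coordinates so that $\Sigma_0=I$ and $R=I$. At fixed $K$, use $(F,B)$ as coordinates for $\theta$. Writing $\Sigma(F)$ for the solution in (1), we have
$$J(K+\Delta;\theta)=\operatorname{tr}\big[(Q+(K+\Delta)^\top(K+\Delta))\,\Sigma(F-B\Delta)\big],$$
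$$\Sigma'(F)[\Xi]=\sum_{k\ge0}F^k(\Xi\Sigma F^\top+F\Sigma\Xi^\top)(F^\top)^k.$$
Fix $\lambda\in(0,1)$ and put $\mu:=\lambda/(1-\lambda^2)^2$. Then $\Sigma'(\lambda I)[\Xi]=\mu(\Xi+\Xi^\top)$.

*Case $n_u=1$.* Take $K=0$. The part of $J$ linear in $\Delta$ is $-\operatorname{tr}(Q\Sigma'(F)[B\Delta])$, which equals $-2\mu\operatorname{tr}(QB\Delta)$ at $F=\lambda I$. The quadratic part is $\Delta\Sigma(F)\Delta^\top+O(\|B\|^2)$. At $(F,B)=(\lambda I,0)$, variations of $B$ thus produce every change of the gradient and leave the Hessian fixed. Variations of $F$ produce every change of the Hessian and leave the gradient fixed. Hence the derivative of (8) is onto.

*Case $n_u\ge2$.* Let $e$ be a unit vector in $\mathbb R^{n_x}$. Let $K$ have first row $e^\top$ and all other rows zero. Write the rows of $\Delta$ as $\Delta_a^\top$ and the columns of $B$ as $\tau b_a$, for $a\in[n_u]$. The part of $J$ quadratic in $\Delta$ is
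$$\sum_a\Delta_a^\top\Sigma(F)\Delta_a-2\tau\sum_a\Delta_1^\top\Phi(F,b_a)\Delta_a+O(\tau^2),$$
where
$$\Phi(F,b):=\sum_{k\ge0}\big[F^kbe^\top F^{k+1}+(e^\top F^kb)F^{k+1}\big]\Sigma(F).$$
Let $\mathsf H_{ab}$ be the blocks of the symmetric matrix of this quadratic form. The map
$$(F,b_1,\dots,b_{n_u})\mapsto\Big(\mathsf H_{22},\ \frac{\mathsf H_{22}-\mathsf H_{11}}\tau,\ \Big(-\frac{\mathsf H_{1a}}\tau\Big)_{a\ge2}\Big)$$
extends analytically to $\tau=0$, where it equals
$$\big(\Sigma(F),\ \Phi(F,b_1)+\Phi(F,b_1)^\top,\ (\Phi(F,b_a))_{a\ge2}\big). \tag{9}$$

We claim that (9) has an injective derivative at $F=\lambda I$, $b_2=e$, and $b_a=0$ for $a\ne2$. Let $(\dot F,\dot b_1,\dots,\dot b_{n_u})$ be in its kernel. The first component shows that $\dot F$ is skew-symmetric.

For $a\ne2$, the symmetric part of
$$\Phi(\lambda I,\dot b_a)=\mu\big(\dot b_ae^\top+(e^\top\dot b_a)I\big)$$
vanishes. This gives first $e^\top\dot b_a=0$ and then $\dot b_a=0$.

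For $a=2$, we use $\dot\Sigma=0$ and $e^\top\dot Fe=0$ to obtain
$$s_0\dot Fee^\top+s_1(I+ee^\top)\dot F+s_2\big(\dot b_2e^\top+(e^\top\dot b_2)I\big)=0,$$
where $s_0=\sum_kk\lambda^{2k}$, $s_1=\sum_k(k+1)\lambda^{2k}$, and $s_2=\sum_k\lambda^{2k+1}$. Multiplying by $e^\top$ on the left and $e$ on the right gives $e^\top\dot b_2=0$. Applying the identity to $z\perp e$ then gives $\dot Fz=0$. A skew-symmetric matrix of rank at most one is zero, so $\dot F=0$, and then $\dot b_2=0$. This proves the claim.

Injectivity persists for small $\tau\ne0$. For such $\tau$, the derivative of (8) has rank $D=d+n_x^2$.

*Step 2 (the gradient as a coordinate).* We vary the input matrix at a fixed closed loop, as in [22]. In (7), $P$ and $\Sigma$ depend only on $(K,F)$. If $F$ is invertible and Schur stable, every $g\in\mathbb R^{n_u\times n_x}$ is therefore the gradient at $K$ of exactly one model $\theta(K,F,g)$ with closed loop $F$. It is given by
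$$B^\top=(RK-\tfrac12g\Sigma^{-1})(PF)^{-1},\qquad A=F+BK.$$
Thus, at fixed $K$, the pair $(F,g)$ is an analytic coordinate system for $\theta$. The map $\partial_\theta\nabla J$ is onto, and its kernel consists of the $F$-directions.

Let $\mathcal L(K,F,g)$ be the image of this kernel under $\partial_\theta\nabla^2J$. It is a space of symmetric $d\times d$ matrices. By Step 1, its dimension is at most $r_\star$, with equality on a dense set.

*Step 3 (two opposite perturbations).* Perturb the common model of the identical fleet so that $A$ is invertible. At its optimal gain $K^\circ$, (7) gives $A=(I+BR^{-1}B^\top P)F^\circ$, so $F^\circ$ is invertible. Choose $(K,F,g)$ close to $(K^\circ,F^\circ,0)$ with $\dim\mathcal L(K,F,g)=r_\star$. Put
$$\theta(h):=\theta(K,F,hg),\qquad\mathcal L_h:=\mathcal L(K,F,hg).$$

The Hessian is polynomial in $B$, and $B$ is affine in $h$. Hence the $F$-derivatives of the Hessian are polynomials in $h$. Choose $r_\star$ of them that are independent at $h=1$. Their exterior product has the form $h^k(w+O(h))$ with $w\ne0$. They therefore span $\mathcal L_h$ for small $h\ne0$. Moreover, $\mathcal L_h$ converges to the same $r_\star$-dimensional space $\bar{\mathcal L}$ as $h\to0$ from either side.

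Consider the fleet $(\theta(h),\theta(-h),\theta(0),\dots,\theta(0))$. It is close to the identical fleet, and its gradients at $K$ sum to zero. By the proof of Lemma 1, it is regular and $K^\star=K$. By Step 2, $Z_1$ and $Z_2$ are onto.

The rank of $\beta$ equals the rank of the pairing
$$(\Xi_1,\Xi_2)\mapsto\operatorname{tr}(H^{-1}\Xi_1H^{-1}\Xi_2)\quad\text{on }\mathcal L_h\times\mathcal L_{-h}.$$
As $h\to0$, $H$ tends to a positive definite matrix, so this pairing tends to an inner product on $\bar{\mathcal L}$. It therefore has rank $r_\star$ for small $h\ne0$. ∎

### E. Three Lemmas for Theorem 1

For $n\in\{1,2\}$, write $\bar n:=3-n$. Choose the cubes to have side at most one, and so small that the following holds on the closure of $\Theta_1\times\Theta_2$. All fleets are regular, and the $d$th singular values of $Z_1,Z_2$ and the $r$th singular value of $\beta$ are at least some $s\in(0,1]$. This is possible by continuity.

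A *probe* for agent $n$ is a function of $\theta_n\in\Theta_n$ of one of two types. In both, $\theta_{\bar n}\in\Theta_{\bar n}$ is a frozen parameter.

- An *accuracy probe* has parameters $(\theta_{\bar n},K,\zeta)$, with $\zeta>0$. It is
$$f=\varphi\big((K^\star-K)/\zeta\big),$$
where $\varphi(z):=z/\sqrt{1+z^2}$ acts entrywise.
- A *whitening probe* has parameters $(\theta_{\bar n},G)$, with $G\succ0$ of size $D\times D$. It is
$$f=(Z_{\bar n}G^{-1}Z_{\bar n}^\top)^{-1/2}Z_{\bar n}G^{-1/2}.$$

A whitening probe has orthonormal rows. Thus every probe is smooth and has at most $dD$ entries, all in $[-1,1]$. By (F1), probes are jointly semialgebraic in their argument and parameters. Viewing $f$ as a vector, put $W_f:=f'^\top f'$, a $D\times D$ matrix function on $\Theta_n$.

**Lemma 4** (Volume). *There is $\kappa\ge1$ such that, for all $\ell\ge1$ and all probes $f_1,\dots,f_\ell$ for agent $n$, the average of $\det(I+\sum_iW_{f_i})^{1/2}$ over $\Theta_n$ is at most $\kappa\ell^D$.*

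*Proof.* The matrix is the Gram matrix of the Jacobian of $\theta\mapsto(\theta-\theta_n^\circ,f_1,\dots,f_\ell)$, which has at most $2dD\ell$ rows. By the Cauchy–Binet formula, the square root of its determinant is at most the sum of the absolute values of the $D\times D$ minors. There are at most $(2dD\ell)^D$ of them.

Each minor is $\det h'$ for a map $h:\Theta_n\to[-1,1]^D$. This map involves at most $D$ probes, so it belongs to one of finitely many semialgebraic families that do not depend on $\ell$. By (F1), all fibers of all such maps have at most $k_0$ components, for some constant $k_0$.

A point with $\det h'\ne0$ is isolated in its fiber. Applying (F2) on the set of such points gives $\int_{\Theta_n}|\det h'|\le2^Dk_0$. Sum over the minors and divide by the volume of $\Theta_n$. ∎

**Lemma 5** (Resampling; cf. [18]). *If $W_0,\dots,W_L$ are i.i.d. positive semidefinite $D\times D$ matrices, then $W_0\preceq I+\sum_{i=1}^LW_i$ with probability at least $1-2D/(L+1)$.*

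*Proof.* Put $\bar W:=I+\sum_{i=0}^LW_i$. The numbers $\operatorname{tr}(\bar W^{-1}W_i)$ are nonnegative and identically distributed, and their sum is at most $D$. By Markov's inequality, $\operatorname{tr}(\bar W^{-1}W_0)\le\frac12$ with the stated probability. On that event $W_0\preceq\bar W/2$, which is the claim. ∎

**Lemma 6** (One round). *Fix $(\theta_1,\theta_2)$ and $G\succ0$. Let $f$ be the whitening probe for agent $\bar n$ with parameters $(\theta_n,G)$. If $v\in\ker Z_n$, $v^\top Gv\le1$, and $\|f'(\theta_{\bar n})u\|\le1$, then*
$$X_n[v]\,Z_{\bar n}u\in\{Z_nw:\ w^\top Gw\le1\}.$$

*Proof.* Let $\partial_u$ denote differentiation in $\theta_{\bar n}$ along $u$, with $v$ and $G$ fixed. By (3),
$$HZ_nv+\partial_\theta\nabla J(K^\star;\theta_n)[v]=0$$
identically. Apply $\partial_u$, and use $Z_nv=0$ at the given point. This yields
$$(\partial_uZ_n)v=X_n[v]Z_{\bar n}u.$$

Put $\Upsilon:=(Z_nG^{-1}Z_n^\top)^{-1/2}$, so that $f=\Upsilon Z_nG^{-1/2}$. Using $Z_nv=0$ again,
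$$(\partial_uf)\,G^{1/2}v=(\partial_u\Upsilon)Z_nv+\Upsilon(\partial_uZ_n)v=\Upsilon X_n[v]Z_{\bar n}u.$$
The left side has norm at most one. Hence $X_n[v]Z_{\bar n}u$ lies in $\Upsilon^{-1}\mathbb B$, which is the stated ellipsoid. ∎

### F. Proof of Theorem 1

*Step 1 (conditional independence).* Let $S_n$ consist of $\theta_n$, the private randomness of agent $n$, and all the randomness of its uplink. Then $Y_{t,n}$ is a function of $(\Pi_{t-1},S_n)$.

The variables $S_1,\dots,S_M$ are independent given $\Pi_t$, for every $t$. This holds at $t=0$. If it holds at $t-1$, then the pairs $(S_n,Y_{t,n})$ are independent given $\Pi_{t-1}$. Conditioning each pair on its own second component preserves their independence.

*Step 2 (backward construction).* Let $\zeta:=c_0\sqrt\varepsilon$, with $c_0\ge1$ from Lemma 1. Put
$$L:=\lceil8DT/\gamma\rceil,\qquad\Lambda:=4\kappa/\gamma.$$
We identify each probe with its parameters. For $n=1,2$, let $f^n_T$ be the accuracy probe for agent $n$ with parameters $(\theta_{\bar n},K_T,\zeta)$. For $t=T,T-1,\dots,1$ and $n=1,2$, proceed as follows.

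1. Using fresh auxiliary randomness, draw probes $f^n_{t,1},\dots,f^n_{t,L}$ independently from the conditional law of $f^n_t$ given $(\Pi_{t-1},Y_{t,n})$.
2. Put $G^n_t:=I+\sum_{i=1}^LW_{f^n_{t,i}}(\theta_n)$.
3. Let $f^{\bar n}_{t-1}$ be the whitening probe for agent $\bar n$ with parameters $(\theta_n,G^n_t)$.

Finally, put $G^n_0:=\Lambda^2I$.

The matrix $G^n_t$ is a function of $(\Pi_{t-1},S_n)$ and the fresh randomness used to draw its probes. In particular, it does not depend on the other agents' round-$t$ outputs. It follows that, for every $0\le t\le T$, the probe $f^n_t$ is a function of $(\Pi_t,S_{\bar n})$ and auxiliary randomness. That randomness is independent of the protocol and of the randomness used to draw the $f^n_{t,i}$.

*Step 3 (domination).* Let $t\ge1$. The history $\Pi_t$ is a function of $\Pi_{t-1}$, $Y_{t,n}$, and $(S_j)_{j\ne n}$. By Steps 1 and 2, the law of $f^n_t$ given $(\Pi_{t-1},S_n)$ therefore depends only on $(\Pi_{t-1},Y_{t,n})$. Consequently $f^n_t,f^n_{t,1},\dots,f^n_{t,L}$ are i.i.d. given $(\Pi_{t-1},S_n)$. Lemma 5 shows that
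$$W_{f^n_t}(\theta_n)\preceq G^n_t \tag{10}$$
fails with probability at most $\gamma/(4T)$.

For $t=0$, the probe $f^n_0$ is independent of $\theta_n$. Since $\|f'\|_2\le\det(I+W_f)^{1/2}$, Lemma 4 and Markov's inequality show that (10) fails with probability at most $\gamma/4$.

Thus, with probability at least $1-\delta-\gamma$, we have $\|K_T-K^\star\|\le\zeta$ and (10) holds for both agents and all $0\le t\le T$. We work on this event from now on.

*Step 4 (the ellipsoids).* Define
$$\mathcal E^n_t:=\{Z_nw:\ w^\top G^n_tw\le1\}.$$
Then
$$(s/\Lambda)\,\mathbb B\subseteq\mathcal E^n_0,\qquad\mathcal E^n_T\subseteq3\zeta\,\mathbb B. \tag{11}$$
The first inclusion follows from the choice of $s$. The second follows from (10) at $t=T$, because $\varphi'\ge1/3$ on $[-1,1]$.

Collect all the resampled probes in the matrix function
$$\mathbf G^n(\cdot):=I+\sum_{t=1}^T\sum_{i=1}^LW_{f^n_{t,i}}(\cdot),$$
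and write $G^n:=\mathbf G^n(\theta_n)$. Then $G^n\succeq G^n_t$ for all $t\in[T]$.

For $n=1,2$, take any $v_n\in\ker Z_n$ with $v_n^\top G^nv_n\le1$, and write $X_n:=X_n[v_n]$. Lemma 6, together with (10) for $f^{\bar n}_{t-1}$, gives
$$X_n\,\mathcal E^{\bar n}_{t-1}\subseteq\mathcal E^n_t,\qquad t\in[T].$$
By (11), both alternating products of $T$ factors $X_1,X_2$ have spectral norm at most $\varrho:=3\Lambda\zeta/s$. The matrix $(X_1X_2)^T$ is a product of two such words. Hence the spectral radius of $X_1X_2$ is at most $\varrho^{2/T}$, and
$$|\beta(v_1,v_2)|\le d\,\varrho^{2/T}. \tag{12}$$

*Step 5 (determinants).* Let the columns of $V_1$ and $V_2$ be the first $r$ orthonormal left and right singular vectors of $\beta$. The matrix $\Psi$ of $\beta$ in these bases satisfies $|\det\Psi|\ge s^r$. Put $\Gamma_n:=V_n^\top G^nV_n$. By (12), $\|\Gamma_1^{-1/2}\Psi\Gamma_2^{-1/2}\|_2\le d\varrho^{2/T}$, so
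$$(\det\Gamma_1\det\Gamma_2)^{1/2}\ge(s/d)^r\varrho^{-2r/T}.$$

Extend $V_n$ to an orthonormal basis $\tilde V_n$ of $\ker Z_n$. Schur complements of a matrix $\succeq I$ are again $\succeq I$, so $\det(\tilde V_n^\top G^n\tilde V_n)\ge\det\Gamma_n$. Also, (11) gives $Z_n(G^n)^{-1}Z_n^\top\preceq9\zeta^2I$. Jacobi's complementary-minor identity now yields
$$\det G^n=\det(\tilde V_n^\top G^n\tilde V_n)\,\frac{\det(Z_nZ_n^\top)}{\det(Z_n(G^n)^{-1}Z_n^\top)}\ \ge\ \det\Gamma_n\,\Big(\frac s{3\zeta}\Big)^{2d}.$$
Combining the last two displays,
$$(\det G^1\det G^2)^{1/2}\ge c_1\,\varepsilon^{-(d+r/T)}, \tag{13}$$
where $c_1>0$ does not depend on $T$, $\varepsilon$, or the protocol.

*Step 6 (the densities).* Let $q_n$ be the function $\det(\mathbf G^n(\cdot))^{1/2}$ divided by its average over $\Theta_n$. It involves only the resampled probes, so it is determined by $\Pi_T$ and the auxiliary randomness. By Lemma 4, the average is at most $\kappa(TL)^D\le c_2T^{2D}$, with $c_2$ independent of $T$. Together with (13), this proves (4). ∎

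### G. Proof of Lemma 3

We use the standard change of measure for channel converses [23]. Put $\eta:=1-e^{-\gamma}$. Let $\nu$ be the mixture of the $\mathcal N(0,P_{\rm tx}+\sigma_{\rm ch}^2)$ density, with weight $1-\eta$, and the density $\frac12e^{-|y|}$, with weight $\eta$.

Let $\mathbb Q$ be the experiment in which the losses are unchanged, but each delivered output of link $n$ is drawn independently from $\nu$, whatever was sent. Under $\mathbb Q$, the model $\theta_n$ is independent of $q_n$. Hence $\mathbb E_{\mathbb Q}\,q_n(\theta_n)=1$.

The log-likelihood ratio of $\mathbb P$ to $\mathbb Q$ is $\imath=\sum_{j=1}^N\imath_j$. Here $\imath_j=0$ if scalar $j$ is lost. Otherwise $\imath_j=\log\big(\phi(y_j-m_j)/\nu(y_j)\big)$, where $\phi$ is the noise density. For all $a$ and $b$, Markov's inequality under $\mathbb Q$ gives
$$\mathbb P\big(\log q_n(\theta_n)>a+b\big)\le\mathbb P(\imath>a)+e^{-b}. \tag{14}$$

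Bound $\nu$ below by its Gaussian part. Conditionally on the past and on $m_j$, this gives
$$\mathbb E[\imath_j\mid\text{past},m_j]\le\gamma+C+\frac{(1-p_{\rm drop})(m_j^2-P_{\rm tx})}{2(P_{\rm tx}+\sigma_{\rm ch}^2)}.$$
By the power limit, these conditional means sum to at most $N(C+\gamma)$.

The density $\nu$ is bounded above and is at least $\frac\eta2e^{-|y|}$. Hence $|\imath_j|\le c_3(1+w_j^2+|m_j|)$, and the conditional variances sum to at most $c_4N$. The constants depend only on $\gamma$ and the channel. Chebyshev's inequality for the centered martingale gives
$$\mathbb P\big(\imath>N(C+\gamma)+\sqrt{2c_4N/\gamma}\big)\le\gamma/2.$$
Use this in (14) with $b=\log(2/\gamma)$, and take $k:=\sqrt{2c_4/\gamma}+b$. ∎

### H. Proof of Theorem 2

*Upper bound.* Given $\gamma>0$, choose an integer $T_0\ge n_x^2/\gamma$. Proposition 1 covers the finitely many $T\le T_0$. For $T>T_0$, run the $T_0$-round protocol and then keep the gain fixed. Its coefficient exceeds $d+n_x^2/T$ by at most $\gamma$. This gives the upper bound uniformly in $T$.

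*Lower bound.* By Assumption 1 and Lemma 2, the interior of $\mathcal C$ contains an $r_\star$-coupled fleet. Choose the cubes of Theorem 1 so that all the resulting fleets lie in $\mathcal C$.

Consider an $\varepsilon$-successful $(T,N)$-protocol. For small $\varepsilon$ we have $N\ge1$, because a gain independent of the models is within $c_0\sqrt\varepsilon$ of $K^\star$ with vanishing probability. Deleting the rounds with $N_t=0$ leaves $T'\le\min\{T,N\}$ rounds.

Fix $\gamma<(1-\delta)/3$. The event (4) and the two bounds of Lemma 3 hold together with positive probability. Therefore
$$\Big(d+\frac{r_\star}T\Big)\log\frac1\varepsilon\le\Big(d+\frac{r_\star}{T'}\Big)\log\frac1\varepsilon\le2N(C+\gamma)+2k\sqrt N+4D\log N+\log\frac1c.$$
The constants do not depend on $T$. Thus $N\to\infty$ uniformly in $T$ as $\varepsilon\to0$, and the right side is eventually at most $2N(C+2\gamma)$. Since $d+r_\star/T\le D$ and $\gamma$ is arbitrary, the lower bound in (5) follows. ∎

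### I. Proof of Corollary 1

Apart from the stability assertion, the proofs of Proposition 1 and Theorem 1 use only the following facts. The cost and the minimizer are analytic and semialgebraic, the Hessian at the minimizer is positive definite, and the distance bound of Lemma 1 holds. All of these hold for positive definite quadratics, now with $D=d+d(d+1)/2$.

At the minimizer $x^\star$, the map $Z_n$ is onto, and
$$\ker Z_n=\{(\Xi,\Xi x^\star):\Xi=\Xi^\top\}.$$
On these kernels, $\beta$ is the inner product $\operatorname{tr}(H^{-1}\Xi_1H^{-1}\Xi_2)$. Every fleet is therefore $(D-d)$-coupled. The proof of Theorem 2 now applies with $d(d+1)/2$ in place of both $r_\star$ and $n_x^2$.

For noiseless bits, no channel code is needed. In Lemma 3, take the outputs under $\mathbb Q$ to be uniform bits. Then $\imath=N\log2$, and (14) gives the same conclusion with $C=\log2$. ∎
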